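# The Optimal Trade-off Between Generalization Error and Excess Risk in Iterative Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the generalization error (gen-error) of iterative semi-supervised learning with pseudo-labels can be when the learned model must be accurate. For the binary Gaussian mixture model, He, Yan and Tan (2022) showed that the gen-error of the standard procedure levels off at a positive constant, and that regularization trades it against the fit to the data. We solve this trade-off at the exponential scale. With $n$ labelled samples and $\tau$ batches of $m$ unlabelled samples, the least worst-case gen-error compatible with excess risk $\rho$ is
$$\exp\{-n\rho-\tau m\,\psi(\rho)+I_\rho+o(n+\tau m)\}.$$
Here $\psi$ is an explicit one-dimensional KL-divergence, and $I_\rho$ is a mutual information that matters only in high dimension. The lower bound allows arbitrary pseudo-labels. In fixed dimension it is attained by the standard procedure with two changes: pseudo-labels are flipped at random, and the labeller and the ridge parameter are tuned from the data. Purely supervised learners cannot do better than order $d/n$ in dimension $d$.

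## 1. Introduction

Labels are often the expensive part of a dataset, and semi-supervised learning (SSL) tries to substitute unlabelled examples for them. In iterative pseudo-labelling, the current model labels a fresh batch of examples, and the next model is fitted to these labels. The training loss is then measured against labels that the algorithm chose itself, so it can be misleading however large the batch is.

The *generalization error (gen-error)* measures this effect. It is the expected population loss minus the expected training loss. He, Yan and Tan (2022), henceforth HYT, computed it for the binary Gaussian mixture model (bGMM). They found that it does not vanish as the data grow, and that ridge regularization divides it by $1+\sigma^2\lambda$. They also observed that taking $\lambda\to\infty$ is no solution, because the population risk suffers. This raises the question that we answer: *what is the smallest gen-error that a pseudo-labelling scheme can guarantee at a given excess risk?*

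### 1.1 Related Works

Three lines of work bear on this question.

**Gen-error of pseudo-labelling:** HYT build on the mutual information bounds of Xu and Raginsky (2017) and Bu et al. (2020). Aminian et al. (2022) gave upper bounds under covariate shift. He et al. (2023) characterized the gen-error of the semi-supervised Gibbs algorithm, allowing randomized pseudo-labels. They mainly measure the training loss on the labelled data, and in their Gaussian example with sign labels the gen-error is at least of order $d/(n+m)$. Schmutz et al. (2022) modify the SSL objective so that it is unbiased at each fixed parameter. We keep the objective of HYT and study its bias at the learned parameter. We know of no earlier converse for this quantity over all pseudo-labelling schemes, and of no accurate scheme that makes it exponentially small.

**Self-training and Gaussian mixtures:** The accuracy of self-training and retraining on mixtures was analysed by Oymak and Gulcu (2020), Frei et al. (2022), Takahashi (2022) and Javanmard et al. (2025). Wu et al. (2026) treat linear regression. Lelarge and Miolane (2019) computed the Bayes risk and the mutual information of the high-dimensional semi-supervised bGMM. These works do not minimize the gap between training and test losses.

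**Superefficiency and unbiased risk estimation:** An estimator that is unusually accurate at one point must lose accuracy elsewhere (Bickel, 1983; Brown and Low, 1996; Duchi and Ruan, 2018). Our converse observes that a small gen-error forces such superefficiency, and then uses the standard change of measure behind the Chernoff–Stein lemma. Like Hodges' estimator, our scheme returns zero when a test fails. The main new step is to make the gen-error at *every* mean as small as it is at the point of superefficiency. The supervised benchmark $d/n$ comes from the classical divergence formula for optimism (Stein, 1981; Efron, 2004).

### 1.2 Contributions

1. Section 3 shows that generalizing and testing are equivalent in the bGMM. An accurate scheme with small gen-error yields a test with small false-alarm probability (Theorem 1.A). Conversely, any test can be turned into a scheme whose gen-error, at all means, is essentially at most the false-alarm probability (Theorem 1.B).

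2. Section 4 gives the exact exponent of the optimal gen-error, including when the dimension is proportional to the sample size (Theorem 2). An exponential lower bound remains even if the noise level is known to lie in an arbitrarily short interval (Theorem 3).

3. Section 5 shows that the remedy of HYT cannot approach this limit. Without label flips, every data-dependent ridge parameter that achieves small excess risk leaves a constant gen-error.

## 2. Problem Setup

Let $Y$ be uniform on $\{-1,+1\}$ and let $X=Y\mu+G$, where $G\sim\mathcal N(0,I_d)$ is independent of $Y$. The mean is unknown and satisfies $\|\mu\|\le B$ for a fixed $B>0$. The loss is the negative log-likelihood $l(\theta,(x,y))=\frac12\|x-y\theta\|^2+\text{const}$, and $L(\theta)$ is its population mean.

This is the model of HYT after dividing by the standard deviation $\sigma$, so that $\|\mu\|=1/\sigma$. A guarantee on the ball is therefore a guarantee for all $\sigma\ge 1/B$, with $\mu=0$ as the limit of complete overlap.

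The learner receives $n$ labelled samples $S_{\rm l}=\{(X_i,Y_i)\}$ and an unlabelled set $S_{\rm u}$ consisting of $\tau$ batches of size $m$. Put $N=n+\tau m$, and write $P_\mu$ and $\mathbb E_\mu$ for probability and expectation under $\mu$. In round $\tau$, the last batch $\mathcal X=(X_1',\dots,X_m')$ receives pseudo-labels $\hat Y_i\in\{-1,+1\}$. For a fixed weight $w\in[0,1]$, the training loss and its minimizer are
$$\hat L(\theta)=\frac wn\sum_{i=1}^n l(\theta,(X_i,Y_i))+\frac{1-w}m\sum_{i=1}^m l(\theta,(X_i',\hat Y_i)),$$
$$v=\frac wn\sum_{i=1}^nY_iX_i+\frac{1-w}m\sum_{i=1}^m\hat Y_iX_i'.$$
Expanding the squares shows that an output $\theta$ has gen-error and excess risk
$$\mathrm{gen}(\mu):=\mathbb E_\mu[L(\theta)-\hat L(\theta)]=\mathbb E_\mu\langle\theta,v-\mu\rangle, \tag{1}$$
$$\mathrm{risk}(\mu):=\mathbb E_\mu L(\theta)-L(\mu)=\tfrac12\mathbb E_\mu\|\theta-\mu\|^2. \tag{2}$$

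**Definition.** A *scheme* consists of a weight $w$ and a randomized map from $(S_{\rm l},S_{\rm u})$ to $(\hat Y_1,\dots,\hat Y_m,\theta)$ such that $\hat L(\theta)\le\hat L(0)$. Equivalently,
$$\|\theta\|^2\le2\langle\theta,v\rangle. \tag{3}$$

Condition (3) only asks that the output fit the training data as well as the model that ignores the features. It holds for empirical risk minimization with any nonnegative penalty that vanishes at zero. The earlier rounds are unrestricted.

Our constructions lie in a much smaller class. A *noisy-sign scheme* has $w=0$. It chooses a unit vector $u$ and a number $s\in[-1,1]$ without looking at $\mathcal X$, and sets
$$\hat Y_i=\xi_i\,\mathrm{sgn}\langle u,X_i'\rangle, \tag{4}$$
where the $\xi_i$ are fresh independent signs with mean $s$. Its output must satisfy $\|\theta\|^2\le\langle\theta,v\rangle$. This implies that $\theta$ minimizes $\hat L$ plus a seminorm, namely $x\mapsto|\langle v-\theta,x\rangle|$.

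A *ridge scheme* is a noisy-sign scheme with $\theta=v/(1+\lambda)$, where $\lambda\in[0,\infty]$ may depend on the data and the pseudo-labels. The procedure of HYT is a ridge scheme with $s=1$ and constant $\lambda$.

We study the optimal trade-off
$$\Gamma(\rho):=\inf\Big\{\sup_{\|\mu\|\le B}|\mathrm{gen}(\mu)|\;:\;\text{schemes with }\sup_{\|\mu\|\le B}\mathrm{risk}(\mu)\le\rho\Big\}.$$
For $\rho\ge B^2/2$, the output $\theta=0$ gives $\Gamma(\rho)=0$.

Put $K=N+d$. All limits are taken along sequences of $(n,m,\tau,d)$ with
$$\frac n{\log K}\to\infty\qquad\text{and}\qquad\frac m{\log K}\to\infty. \tag{5}$$

## 3. General Results

For a test $\varphi\in\{0,1\}$, write $f(\mu)=P_\mu(\varphi=1)$. Thus $f(0)$ is the probability of reporting two classes when they in fact coincide.

**Theorem 1.A (From schemes to tests).** *Let $0<r_0<r\le B$, and suppose that a scheme has $\mathrm{risk}(\mu)\le r_0^2/2$ whenever $\|\mu\|=r$. Then there is a randomized test with*
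$$f(0)\le\frac{8\,\mathrm{gen}(0)}{(r-r_0)^2},\qquad f(\mu)\ge\frac{r-r_0}{r+r_0}\quad\text{whenever }\|\mu\|=r.$$

For the other direction, let $k=\lceil\sqrt{n\log K}\rceil$. Let $S^\circ$ be the data left after removing the last batch and $3k+2=o(n)$ labelled samples.

**Theorem 1.B (From tests to schemes).** *Assume (5) and fix $\varepsilon>0$. Let $\tilde\theta(S^\circ)$ be any estimator and $\varphi(S^\circ)$ any test. If $d\ge2$, then eventually there is a noisy-sign scheme such that, for all $\|\mu\|\le B$,*
$$|\mathrm{gen}(\mu)|\le f(0)+e^{-K^2}, \tag{6}$$
$$\mathrm{risk}(\mu)\le\tfrac12\min\Big\{\|\mu\|^2,\ \mathbb E_\mu\|\tilde\theta-\mu\|^2+B^2(1-f(\mu))\Big\}+\varepsilon. \tag{7}$$
*If $d\ge1$ is fixed and $\sup_{\|\mu\|\le B}\mathbb E_\mu\|\tilde\theta-\mu\|^2\to0$, then a ridge scheme achieves (6) and (7).*

Appendices A and B contain the proofs. The right side of (6) involves $f(0)$ and not $f(\mu)$. It is therefore tiny even at means where the test almost always passes and the scheme learns.

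## 4. Main Results on the bGMM

### 4.1 The Scheme

We first outline the construction behind Theorem 1.B. It uses a small constant $\eta$ and a number $\kappa$ that is polynomially small in $K$.

- **Step 1: Estimate and test.** Compute $\tilde\theta$ and $\varphi$ from $S^\circ$.

- **Step 2: Pseudo-label the last batch.** Draw one of three modes. *Fitting* has probability $1-2\eta$. It takes $u$ along $\tilde\theta$ and flips enough labels to make $|\langle u,v\rangle|$ slightly smaller than $|\langle u,\mu\rangle|$. *Padding* has probability $\eta$ and takes $s=\pm1$ at random. *Tilting* has probability $\eta$ and takes $s=0$.

- **Step 3: Regularize.** Fitting returns an accurate model when $\varphi=1$, and tends to have a slightly negative gap. Padding adds a positive gap, chosen so that these two modes together contribute $\eta\kappa f(\mu)$ to (1). Tilting contributes $\eta\kappa(2f(0)-f(\mu))$, up to a negligible error.

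Both contributions in Step 3 carry a common factor, which is the probability that the batch is well behaved. Tilting rests on the identity
$$\int_0^1\Big[f(t\mu)-(2-t)\langle\nabla f(t\mu),\mu\rangle\Big]\mathrm dt=2f(0)-f(\mu), \tag{8}$$
whose integrand is $-\frac{\mathrm d}{\mathrm dt}[(2-t)f(t\mu)]$. The integrand has the same form as (1): a nonnegative term minus an inner product with $\mu$. Moreover, data with mean $t\mu$ can be simulated by adding noise.

### 4.2 Definitions

Let $\boldsymbol\mu$ be uniform on the sphere of radius $\sqrt{2\rho}$. On this sphere the output $\theta=0$ has excess risk exactly $\rho$. Define
$$I_\rho:=I(\boldsymbol\mu;S_{\rm l},S_{\rm u}),\qquad \psi(\rho):=\mathbb E\log\cosh\big(2\rho+\sqrt{2\rho}\,Z\big)-\rho,$$
where $Z\sim\mathcal N(0,1)$. The number $\psi(\rho)>0$ is the KL-divergence of the mixture $\frac12\mathcal N(\sqrt{2\rho},1)+\frac12\mathcal N(-\sqrt{2\rho},1)$ from $\mathcal N(0,1)$. Put
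$$\mathcal E(\rho):=n\rho+\tau m\,\psi(\rho)-I_\rho .$$

Let $\mathcal M(n',m')$ be the minimax value of (2) over $\|\mu\|\le B$, among all estimators that use $n'$ labelled and $m'$ unlabelled samples. Define
$$\rho_*:=\inf_{0<\epsilon<1}\limsup\ \mathcal M\big(\lfloor(1-\epsilon)n\rfloor,\lfloor(1-\epsilon)\tau m\rfloor\big).$$
This is the best excess risk available with no constraint on the gen-error, after discarding an arbitrarily small fraction of the data. If $d=o(n)$, the labelled sample mean shows that $\rho_*=0$.

### 4.3 Main Theorem

**Theorem 2 (Optimal gen-error).** *Assume (5) and $\tau\to\infty$. Suppose that either $d$ is fixed or $d\ge2$ throughout. For every fixed $\rho\in(\rho_*,B^2/2)$,*
$$\log\frac1{\Gamma(\rho)}=\mathcal E(\rho)+o(N), \tag{9}$$
*and noisy-sign schemes attain this exponent. If $d$ is fixed, then for every fixed $\rho\in(0,B^2/2)$,*
$$\Gamma(\rho)=\exp\big\{-(1+o(1))\,(n\rho+\tau m\,\psi(\rho))\big\}, \tag{10}$$
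*and ridge schemes attain this exponent.*

We prove the theorem in Appendix C and discuss it here.

First, even with a perfectly aligned labeller and $m\to\infty$, the formula of HYT gives the gen-error $J(r)(J(r)-r)$. Here $r=\|\mu\|$ and
$$J(a):=\mathbb E|a+Z|.$$
This value is positive, and it tends to $2/\pi$ as the overlap grows. By (10), neither the plateau in the number of rounds nor the deterioration at large overlap is forced by the model. Each further batch adds $m\psi(\rho)$ to the optimal exponent.

Second, (10) gives an exchange rate between the two kinds of data. One unlabelled sample is worth $\psi(\rho)/\rho$ labelled samples. This ratio is $\rho+O(\rho^2)$ for small $\rho$, and it tends to one for large $\rho$.

Third, the improvement need not cost any worst-case accuracy relative to the supervised estimator of HYT, which has excess risk $d/(2n)$ and gen-error $d/n$. Suppose that $d/n$ is a constant below $B^2$ and that $N=O(d)$. Take $\rho=d/(2n)$. Linear shrinkage of the labelled mean gives $\rho_*\le\rho B^2/(B^2+d/n)<\rho$. Lemma 8 in Appendix C, applied to the labelled data alone, gives $\mathcal E(\rho)\ge\frac d2(1-\log2)$. Hence the gen-error can eventually be made smaller than $e^{-0.15d}$ at the same excess risk. In this regime, $I_\rho$ can be evaluated from the mutual information formula of Lelarge and Miolane (2019).

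Fourth, the converse bounds the signed quantity $\mathrm{gen}(0)$. The exponent is therefore the same if one only asks for a one-sided guarantee $\mathbb E L(\theta)\le\mathbb E\hat L(\theta)+\epsilon$. As in HYT, all statements concern the *expected* gap. We do not claim that the gap in a single run is exponentially small.

Finally, the exponential barrier does not depend on including $\mu=0$ in the model.

**Theorem 3 (Nearly known noise level).** *Fix $0<r_1<r_2$ and $0<\rho<r_2^2/2$. There is a constant $C=C(r_1,r_2,\rho)$ with the following property. For every unit vector $e$ and every scheme with $\mathrm{risk}(r_2e)\le\rho$,*
$$\max_{r_1\le r\le r_2}|\mathrm{gen}(re)|\ge\exp\{-C(N+\log d)\}.$$

Appendix D proves this by analytic continuation. In particular, the training loss of an accurate scheme cannot be exactly unbiased on any interval of noise levels.

## 5. The Limits of Regularization Alone

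The optimal ridge scheme combines pseudo-labels, random flips and regularization. Removing any one of them destroys the exponential rate.

**Proposition 4.** *Suppose that a scheme has excess risk at most $\rho$ for all $\|\mu\|\le B$.*

*(a) If it is a ridge scheme with $s=1$, then whenever $\sqrt{2\rho}<\|\mu\|\le\min\{B,\sqrt{2/\pi}\}$,*
$$\mathrm{gen}(\mu)\ge\big(\|\mu\|-\sqrt{2\rho}\big)\big(\sqrt{2/\pi}-\|\mu\|\big)-m^{-1/2}.$$

*(b) If it is a ridge scheme with $\lambda=0$, then $\mathrm{gen}(0)\ge d/m$.*

*(c) If $w=1$ and the scheme ignores $S_{\rm u}$, then $\sup_{\|\mu\|\le B}\mathrm{gen}(\mu)\ge(1-\sqrt{2\rho}/B)\,d/n$.*

The proof is in Appendix E. Part (a) covers the regularized procedure of HYT with any number of rounds and any tuning of $\lambda$. Its worst-case gen-error stays bounded away from zero as $m\to\infty$ whenever $\rho<\min\{1/\pi,B^2/2\}$. Part (c) is a standard consequence of Stein's formula, included for comparison.

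## 6. Concluding Remarks and Future Work

In the bGMM, the least gen-error at excess risk $\rho$ is governed by a testing problem: distinguishing coincident classes from classes whose mean has norm $\sqrt{2\rho}$. The constant gen-error of standard pseudo-labelling can be reduced to $e^{-\mathcal E(\rho)+o(N)}$, and no further.

Three questions remain. The construction establishes a statistical limit, and we do not claim that it is computationally efficient. It needs $n\gg\log K$, so the case of a bounded number of labels is open. In growing dimension it uses a seminorm penalty, and we do not know the optimal exponent for ridge schemes there.

# Appendices

## A. Proof of Theorem 1.A

Let $\varphi=\mathbf 1\{\|\theta\|\ge(r-r_0)/2\}$. By (1) and (3),
$$\mathrm{gen}(0)=\mathbb E_0\langle\theta,v\rangle\ge\tfrac12\mathbb E_0\|\theta\|^2\ge\tfrac18(r-r_0)^2f(0).$$
If $\|\mu\|=r$ and $\varphi=0$, then $\|\theta-\mu\|\ge(r+r_0)/2$. Since $\mathbb E_\mu\|\theta-\mu\|\le r_0$, Markov's inequality gives $1-f(\mu)\le2r_0/(r+r_0)$. ∎

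## B. Proof of Theorem 1.B

We call the two assertions of the theorem the *general case* and the *ridge case*. Fix $\delta>0$ so small that $\eta:=4(B+3)\delta\le1/4$. All limits below are uniform over $\|\mu\|\le B$, and all inequalities are asserted sufficiently far along the sequence. We write $\mathbb E_\xi$ and $P_\xi$ for integration over the signs in (4) alone.

Split the reserved labelled data into three groups of size $k$ and two *spare* samples. Let $z_0,z_1,z_2\sim\mathcal N(\mu,I_d/k)$ be the averages of $YX$ over the three groups.

### B.1 Fitting

Let $u=\tilde\theta/\|\tilde\theta\|$, with $u=e_1$ if $\tilde\theta=0$. Put $a=\langle u,\mu\rangle$. Since $au$ is the point of the line $\mathbb Ru$ closest to $\mu$,
$$\|\mu-au\|^2=\|\mu\|^2-a^2\le\min\{\|\mu\|^2,\|\tilde\theta-\mu\|^2\}. \tag{11}$$
Let $\Pi=uu^\top$ in the general case and $\Pi=I_d$ in the ridge case. Define
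$$h(x)=\mathrm{sgn}(x)(|x|-\delta)_+,\qquad \hat a=\langle u,z_0\rangle,\qquad s=\frac{h(\hat a)}{J(\hat a)}.$$
We have $|s|\le1$ because $J(x)\ge|x|$. Label the batch by (4) with this pair $(u,s)$. Put $v_0=\frac1m\sum_i\mathrm{sgn}\langle u,X_i'\rangle X_i'$, and define the affine function
$$g(z):=\mathbb E_\xi\langle\Pi v,v-z\rangle=\mathbb E_\xi\|\Pi v\|^2-s\langle\Pi v_0,z\rangle .$$
The fitted model is $\theta^{\rm F}=\mathbf 1_A\Pi v$, where
$$A=\big\{\|\Pi v_0\|\le B+2,\ \ -(B+1)\delta\le g(z_1)\le-\delta^2/2\big\}.$$
It satisfies $\|\theta^{\rm F}\|^2=\langle\theta^{\rm F},v\rangle$. In the ridge case it equals $v$ or $0$.

**Lemma 5.** *(a) We have $\mathbb E_\mu\big(\|\theta^{\rm F}-\mu\|^2-\|\mu-au\|^2-4\delta^2\big)_+\to0$.*

*(b) There is a statistic $R$, computable without knowing $\mu$, such that*
$$\mathbb E_\mu[R\mid S^\circ,\mathcal X]=\mathbb E_\mu[\langle\theta^{\rm F},v-\mu\rangle\mid S^\circ,\mathcal X].$$
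*For every realization of the data, it satisfies*
$$-(B+2)\delta\le R\le\exp\Big(-\frac{\delta^4k}{16(B+2)^2}\Big). \tag{12}$$

*Proof.* (a) Given $u$, the variable $\langle u,v_0\rangle$ is an average of $m$ independent copies of $|a+Z|$. It has mean $J(a)$ and variance at most $1/m$. The component of $v_0$ orthogonal to $u$ has second moment at most $\mathbb E_\mu\|\mu-au\|^2+d/m$, which tends to zero in the ridge case by (11). In both cases, therefore, $\Pi v_0-J(a)u\to0$ in $L^2$.

Next, $\mathbb E_\mu\|\Pi v-s\Pi v_0\|^2\le(B^2+\operatorname{tr}\Pi)/m\to0$. Since $J$ and $h$ are 1-Lipschitz, we also have $|sJ(a)-h(a)|\le2|\hat a-a|$, where $\hat a-a\sim\mathcal N(0,1/k)$. Hence
$$\Pi v-h(a)u\to0\quad\text{in }L^2. \tag{13}$$

Because $h(a)(h(a)-a)=-\delta(|a|-\delta)_+$, it follows that $g(\mu)+\delta(|a|-\delta)_+\to0$ in $L^1$. Given $(S^\circ,z_0,\mathcal X)$, the difference $g(z_1)-g(\mu)$ is centred with variance at most $\|\Pi v_0\|^2/k$, so it tends to zero in probability.

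When $|a|\ge2\delta$, the number $-\delta(|a|-\delta)$ lies in $[-B\delta,-\delta^2]$, which is in the interior of the interval defining $A$. Also $J(a)\le B+1$. Thus $P_\mu(A^c,\ |a|\ge2\delta)\to0$.

Now write
$$\|\mathbf 1_Ah(a)u-\mu\|^2=\|\mu-au\|^2+(\mathbf 1_Ah(a)-a)^2 .$$
The last term is always at most $B^2$. It is at most $4\delta^2$ outside the event $\{A^c,\ |a|\ge2\delta\}$. Together with (13), this proves (a).

(b) Let $\mathcal F=\sigma(S^\circ,z_0,\mathcal X,z_1+z_2)$, and define
$$R=\mathbb E[\mathbf 1_A\,g(z_2)\mid\mathcal F].$$
The vector $z_1-z_2\sim\mathcal N(0,2I_d/k)$ is independent of $\mathcal F$. We take $R$ to be the integral against this law, so $R$ does not involve $\mu$.

The function $g$ is affine, and $z_2$ has mean $\mu$ and is independent of $(S^\circ,z_0,z_1,\mathcal X)$. Hence $R$ and $\mathbf 1_Ag(\mu)=\mathbb E_\xi\langle\theta^{\rm F},v-\mu\rangle$ have the same conditional mean given $(S^\circ,\mathcal X)$.

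If $\|\Pi v_0\|>B+2$, then $R=0$. Otherwise, given $\mathcal F$, the variable $\Delta=g(z_2)-g(z_1)$ is centred Gaussian with variance at most $\omega^2:=2(B+2)^2/k$. The definition of $A$ gives
$$-(B+1)\delta-|\Delta|\le\mathbf 1_Ag(z_2)\le(\Delta-\delta^2/2)_+ .$$
Integrating yields $-(B+1)\delta-\omega\le R\le\omega e^{-\delta^4/(8\omega^2)}$. Eventually $\omega\le\delta\le1$, which proves (12). ∎

### B.2 Tilting

In this subsection $s=0$. Given the batch, the pseudo-labels are independent uniform signs. Thus $v$ has a symmetric law, with covariance
$$\Sigma=m^{-2}\sum_iX_i'X_i'^\top .$$

**Lemma 6.** *Let $\kappa=K^{-13}$ in the general case and $\kappa=K^{-4d-9}$ in the ridge case. There is a set $\mathcal G$ of batches, not depending on $\mu$, such that $P_\mu(\mathcal X\in\mathcal G)\to1$ and the following hold for every $\mathcal X\in\mathcal G$.*

*(a) The first coordinates satisfy $\frac1m\sum_i|X_{i,1}'|\ge\frac12$.*

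*(b) For every vector $W$ with $\|W\|\le K^3$, there is an output $\theta^{\rm T}(W)$, a function of $(W,\mathcal X,v)$, such that*
$$\|\theta^{\rm T}\|^2\le\langle\theta^{\rm T},v\rangle,\qquad\mathbb E_\xi\langle\theta^{\rm T},v\rangle=\kappa,\qquad\mathbb E_\xi\theta^{\rm T}=\kappa W .$$
*In the ridge case, $\theta^{\rm T}=cv$ with $c\in[0,1]$.*

*Proof.* The average in (a) has mean at least $\sqrt{2/\pi}>\frac12$ and variance at most $1/m$. We may therefore include (a) in the definition of $\mathcal G$. It implies $\operatorname{tr}\Sigma\ge1/(4K)$.

*General case.* Require also that $\max_i\|X_i'\|\le K$, and that the upper left $2\times2$ block of $m\Sigma$ be at least $\frac12I_2$. The first event has probability tending to one by Gaussian tail bounds. So does the second, by Chebyshev's inequality, because the mean of the block is at least $I_2$.

By eigenvalue interlacing, the second largest eigenvalue of $\Sigma$ is at least $1/(2K)$. Hence
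$$H:=(\operatorname{tr}\Sigma)I_d-\Sigma\succeq\frac1{2K}I_d .$$
Let $c=\kappa/\operatorname{tr}\Sigma$, which lies in $[\kappa/K^2,\frac12]$, and set
$$\theta^{\rm T}=cv+\kappa\big(\|v\|^2I_d-vv^\top\big)H^{-1}W .$$
The second summand is orthogonal to $v$ and has mean $\kappa W$. This gives both expectation identities.

Since $\|v\|\le K$, the second summand has norm at most $2\kappa K^5\|v\|$. Its squared norm is at most $\frac c2\|v\|^2$, because $8\kappa K^{12}\le1$. Thus
$$\|\theta^{\rm T}\|^2\le(c^2+c/2)\|v\|^2\le c\|v\|^2=\langle\theta^{\rm T},v\rangle .$$

*Ridge case.* Let $b=K^{-4}$. For $j\le d$, let $Q_j$ be the closed ball with centre $be_j$ and radius $b/(2\sqrt d)$, and put $\pi_j=P_\xi(v\in Q_j)$. Require also that
$$\min_j\pi_j\ge K^{-4d-1}. \tag{14}$$
We show that (14) has probability tending to one by the second moment method, as is done for random signed sums by Karmarkar et al. (1986) and Turner et al. (2020).

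Write $X_i'=Y_i'\mu+G_i$. Take two independent uniform labellings $\hat Y,\bar Y$, with corresponding averages $v,\bar v$. Put
$$U=\frac{\langle\hat Y,Y'\rangle}{\sqrt m},\qquad\bar U=\frac{\langle\bar Y,Y'\rangle}{\sqrt m},\qquad q=\frac{\langle\hat Y,\bar Y\rangle}m .$$
The variables $U$ and $\bar U$ are independent and identically distributed. Given the three sign vectors, $(\sqrt m\,v,\sqrt m\,\bar v)$ is Gaussian with mean $(U\mu,\bar U\mu)$, marginal covariances $I_d$, and cross-covariance $qI_d$.

Let $p$ be the standard Gaussian density on $\mathbb R^d$, and let $\beta=\mathbb E\,p(U\mu)$. Jensen's inequality gives $\beta\ge(2\pi)^{-d/2}e^{-B^2/2}$. The ball $\sqrt m\,Q_j$ shrinks to the origin, and its volume $V$ is at least a positive constant times $K^{-4d}$. Since $p$ is Lipschitz,
$$\mathbb E_\mu\pi_j=V(\beta+o(1)).$$
As $q\to0$, the centred joint density converges uniformly on $\mathbb R^{2d}$ to $p\otimes p$. For each fixed $q_0>0$, Hoeffding's inequality and (5) give $P(|q|>q_0)\le2e^{-mq_0^2/2}=o(V^2)$. Splitting on this event and then letting $q_0\downarrow0$, we obtain
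$$\mathbb E_\mu\pi_j^2=P_\mu(v\in Q_j,\ \bar v\in Q_j)\le V^2(\beta^2+o(1)).$$
By Chebyshev's inequality, $\pi_j\ge V\beta/2$ with probability tending to one. As $d$ is fixed, this proves the claim about (14).

Now fix a batch in $\mathcal G$, and let $y_j=\mathbb E_\xi[v\mid v\in Q_j]\in Q_j$. The matrix with columns $y_j$ is within $b/2$ of $bI_d$ in Frobenius norm, so its least singular value is at least $b/2$. We can therefore write
$$\kappa W=\sum_j\alpha_jy_j,\qquad\sum_j|\alpha_j|\le2\sqrt d\,\kappa K^7 .$$
Define
$$c_1=\sum_j\frac{|\alpha_j|}{\pi_j}\mathbf 1\{\mathrm{sgn}(\alpha_j)v\in Q_j\},\qquad c_0=\frac{\kappa-\mathbb E_\xi[c_1\|v\|^2]}{\operatorname{tr}\Sigma}.$$
The symmetry of $v$ gives $\mathbb E_\xi[c_1v]=\kappa W$ and $\mathbb E_\xi[c_0v]=0$. By (14), $0\le c_1\le2\sqrt d/K\le\frac12$.

Since $\|v\|\le2b$ on $\pm Q_j$, we have $\mathbb E_\xi[c_1\|v\|^2]\le8\sqrt d\,\kappa/K\le\kappa$. Hence $0\le c_0\le4K\kappa\le\frac12$. The output $\theta^{\rm T}=(c_0+c_1)v$ has all the required properties. ∎

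**Lemma 7.** *From $S^\circ$, the two spare samples and independent randomness, one can construct $\tilde\varphi\in\{0,1\}$ and a vector $W$ with $\|W\|\le K^3$ such that*
$$\big|\mathbb E_\mu[\tilde\varphi\,(1-\langle W,\mu\rangle)]-2f(0)+f(\mu)\big|\le e^{-K^2}.$$

*Proof.* Let $N^\circ$ be the size of $S^\circ$. Include the hidden labels in the likelihood and differentiate under the integral. This gives
$$\nabla f(\nu)=\sum_{i=1}^{N^\circ}\mathbb E_\nu[\varphi\cdot(Y_iX_i-\nu)], \tag{15}$$
where the sum runs over all samples of $S^\circ$, labelled or not.

Draw $T$ uniformly from $[0,1]$. In a copy of $S^\circ$ and of the spare samples, replace each feature vector $X$ by $TX+\sqrt{1-T^2}\,G'$, using independent standard Gaussian vectors $G'$. Given $T$, these are independent samples from the model with mean $T\mu$. Denote the transformed spare samples by $(X^{(1)},Y^{(1)})$ and $(X^{(2)},Y^{(2)})$.

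Choose a uniform position in the transformed copy of $S^\circ$ and overwrite it with $(X^{(1)},Y^{(1)})$. Drop the label if that position is unlabelled. Let $\tilde\varphi$ be the value of the test on the resulting dataset, and put
$$W_0=(2-T)N^\circ\big(Y^{(1)}X^{(1)}-Y^{(2)}X^{(2)}\big).$$
Given $T$, the vector $Y^{(2)}X^{(2)}$ has mean $T\mu$ and is independent of $\tilde\varphi$. Thus (15) yields
$$\mathbb E_\mu[\tilde\varphi\mid T]=f(T\mu),\qquad\mathbb E_\mu[\tilde\varphi W_0\mid T]=(2-T)\nabla f(T\mu).$$
By (8), $\mathbb E_\mu[\tilde\varphi(1-\langle W_0,\mu\rangle)]=2f(0)-f(\mu)$.

Finally, let $W=W_0\mathbf 1\{\|W_0\|\le K^3\}$. The difference in the definition of $W_0$ equals $\sqrt2\,G$ for a standard Gaussian vector $G$, so $\|W_0\|\le3K\|G\|$. By the Cauchy–Schwarz inequality, truncation changes the expectation by at most
$$3BK\sqrt d\;P(\|G\|>K^2/3)^{1/2}\le3BK\sqrt d\;e^{-(K^2/3-\sqrt d)^2/4}\le e^{-K^2}.\qquad∎$$

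### B.3 Combining the Modes

Define
$$\gamma=\kappa-\frac{1-2\eta}\eta R.$$
Since $k/\log K\to\infty$, (12) gives $R\le\eta\kappa$, so $\gamma\ge0$. It also gives $\gamma\le\kappa+\frac{B+2}{4(B+3)}\le\frac14$.

The scheme draws a mode independently of the data and labels the batch accordingly. If $\mathcal X\notin\mathcal G$, it outputs zero. Otherwise it uses the following table.

| Mode | Probability | Labeller $(u,s)$ | Output $\theta$ |
|---|---|---|---|
| Fitting | $1-2\eta$ | as in B.1 | $\varphi\,\theta^{\rm F}$ |
| Padding | $\eta$ | $u=e_1$, $s$ uniform on $\{-1,1\}$ | $\varphi\,\gamma v/\lVert v\rVert^2$ |
| Tilting | $\eta$ | $u=e_1$, $s=0$ | $\tilde\varphi\,\theta^{\rm T}(W)$ |

The statistic $R$ is always computed from the fitting labeller of B.1. It is a function of the data alone, so it is available in the padding mode.

In the padding mode, Lemma 6(a) gives $\|v\|\ge\frac12$, so $\gamma/\|v\|^2\in[0,1]$. Hence this is a noisy-sign scheme, and it is a ridge scheme in the ridge case. The padding output satisfies $\langle\theta,v\rangle=\varphi\gamma$, and its average over $s$ is zero.

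We now evaluate (1) using Lemmas 5(b) and 6(b). The batch is independent of $(\varphi,\tilde\varphi,W)$, so
$$\begin{aligned}
\mathrm{gen}(\mu)&=\mathbb E_\mu\big[\mathbf 1\{\mathcal X\in\mathcal G\}\,\varphi\,((1-2\eta)R+\eta\gamma)\big]+\eta\kappa P_\mu(\mathcal X\in\mathcal G)\,\mathbb E_\mu[\tilde\varphi(1-\langle W,\mu\rangle)]\\
&=\eta\kappa P_\mu(\mathcal X\in\mathcal G)\Big(f(\mu)+\mathbb E_\mu[\tilde\varphi(1-\langle W,\mu\rangle)]\Big).
\end{aligned}$$
By Lemma 7, the last bracket is within $e^{-K^2}$ of $2f(0)$. Since $2\eta\kappa\le1$, this proves (6).

In the padding and tilting modes, $\mathbb E_\mu\|\theta\|^2\le\mathbb E_\mu\langle\theta,v\rangle\le1$. Together they contribute at most $\eta(B+1)^2$ to the excess risk. Batches outside $\mathcal G$ contribute $o(1)$. Lemma 5(a) therefore gives
$$\mathrm{risk}(\mu)\le\tfrac12\mathbb E_\mu\big[\varphi\|\mu-au\|^2+(1-\varphi)\|\mu\|^2\big]+2\delta^2+\eta(B+1)^2+o(1),$$
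with $u$ and $a$ as in B.1. Apply (11) and choose $\delta$ small in terms of $\varepsilon$ and $B$. This proves (7). ∎

## C. Proof of Theorem 2

Let $\bar P_\rho$ be the law of the data when the mean is uniform on the sphere of radius $\sqrt{2\rho}$. Let $\Lambda_\rho=\log(\mathrm d\bar P_\rho/\mathrm dP_0)$.

We use two standard facts about a standard Gaussian vector $G$.

- If $F$ is $c$-Lipschitz, then $P(F(G)-\mathbb EF(G)\ge x)\le e^{-x^2/(2c^2)}$ for $x\ge0$ (Boucheron et al., 2013, Theorem 5.6).
- If $\mathbf A$ is square integrable and independent of $G$, then $\frac{\mathrm d}{\mathrm dt}I(\mathbf A;\sqrt t\,\mathbf A+G)$ is half the minimum mean squared error of estimating $\mathbf A$ from $\sqrt t\,\mathbf A+G$ (Guo et al., 2005).

**Lemma 8.** *(a) We have $\mathcal E(\rho)=D(\bar P_\rho\|P_0)$ and $0\le I_\rho\le\frac d2\log(1+2N\rho/d)$.*

*(b) If $0\le\rho'\le\rho$, then $0\le\mathcal E(\rho)-\mathcal E(\rho')\le N(\rho-\rho')$. Deleting one sample decreases $\mathcal E(\rho)$ by an amount in $[0,\rho]$.*

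*(c) We have $\mathbb E_\mu\Lambda_\rho=\mathcal E(\rho)$ if $\|\mu\|^2=2\rho$, and $\mathbb E_\mu\Lambda_\rho\ge\mathcal E(\rho)$ if $\|\mu\|^2\ge2\rho$. For every $\mu$, every $x\ge0$ and either sign,*
$$P_\mu\big(\pm(\Lambda_\rho-\mathbb E_\mu\Lambda_\rho)\ge x\big)\le e^{-x^2/(4N\rho)}.$$

*Proof.* (a) On the sphere, $D(P_\mu\|P_0)=n\rho+\tau m\psi(\rho)$. The average of this divergence over the sphere equals $I_\rho+D(\bar P_\rho\|P_0)$, which gives the identity.

Revealing all labels can only increase the mutual information. It reduces the data to the sufficient statistic $\boldsymbol\mu+G/\sqrt N$, so the capacity of the Gaussian channel gives the bound on $I_\rho$.

(b) Replace each labelled pair by the sufficient statistic $YX$. Under $\bar P_\rho$, the data are then distributed as $\sqrt{2\rho}\,\mathbf A+G$ in $\mathbb R^{Nd}$, where
$$\mathbf A=(e,\dots,e,\epsilon_1e,\dots,\epsilon_{\tau m}e).$$
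Here $e$ is a uniform unit vector and the $\epsilon_j$ are independent uniform signs. Since $\|\mathbf A\|^2=N$, we have $\mathcal E(\rho)=N\rho-I(\mathbf A;\sqrt{2\rho}\,\mathbf A+G)$. The derivative of this mutual information in $\rho$ lies in $[0,N]$, which proves the first claim.

For the second claim, use the chain rule for KL-divergence. Given the other samples, the deleted sample follows a mixture of single-sample laws, each at divergence at most $\rho$ from its law under $P_0$. Convexity bounds the conditional divergence by $\rho$.

(c) Let $\mathbf V$ list the vectors $YX$ of all $N$ samples, using the hidden labels where necessary. Under $P_\mu$, we have $\mathbf V\sim\mathcal N((\mu,\dots,\mu),I_{Nd})$. The law of $\mathbf A$ is invariant under sign changes of its unlabelled blocks, so
$$\Lambda_\rho=\log\mathbb E_{\mathbf A}\exp\big(\sqrt{2\rho}\,\langle\mathbf A,\mathbf V\rangle\big)-N\rho .$$
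This function of $\mathbf V$ is $\sqrt{2N\rho}$-Lipschitz, which gives the tail bound.

It is also convex, and invariant under applying the same orthogonal map to all blocks. Hence $\mathbb E_\mu\Lambda_\rho$ is a convex radial function of $\mu$, and so it is nondecreasing in $\|\mu\|$. Its value on the sphere of radius $\sqrt{2\rho}$ equals its average there, which is $D(\bar P_\rho\|P_0)$. ∎

**Converse.** Take any scheme with excess risk at most $\rho$. Put
$$r_0=\sqrt{2\rho},\qquad r=r_0+\frac1N,\qquad\rho_1=\frac{r^2}2,\qquad q=\frac{r-r_0}{r+r_0}.$$
Eventually $r\le B$. Let $\varphi$ be the test of Theorem 1.A, so that $\bar P_{\rho_1}(\varphi=1)\ge q$. Set
$$x=\mathcal E(\rho_1)+\sqrt{4N\rho_1\log(2/q)}.$$
Lemma 8(c) gives $\bar P_{\rho_1}(\Lambda_{\rho_1}>x)\le q/2$. Therefore
$$\frac{8\,\mathrm{gen}(0)}{(r-r_0)^2}\ge P_0(\varphi=1)\ge e^{-x}\bar P_{\rho_1}(\varphi=1,\ \Lambda_{\rho_1}\le x)\ge\frac q2e^{-x}.$$
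By Lemma 8(b), $\mathcal E(\rho_1)\le\mathcal E(\rho)+O(1)$. Since $q$ is of order $1/N$, we obtain
$$\mathrm{gen}(0)\ge\exp\big\{-\mathcal E(\rho)-O(\sqrt{N\log N})\big\},$$
uniformly over schemes and dimensions.

**Achievability.** Fix $\rho'\in(\rho_*,\rho)$. Since $\tau\to\infty$ and $k=o(n)$, the set $S^\circ$ contains a fraction $1-o(1)$ of each kind of data. Eventually there is thus an estimator $\tilde\theta(S^\circ)$ with worst-case excess risk at most $\rho'$. For fixed $d$, take the labelled sample mean of $S^\circ$, whose risk tends to zero.

Let $\Lambda^\circ$ and $\mathcal E^\circ$ be the log-likelihood ratio and the exponent for $S^\circ$ at level $\rho'$. Use the test
$$\varphi=\mathbf 1\{\Lambda^\circ\ge\mathcal E^\circ-N^{2/3}\}.$$
Since $\mathbb E_0e^{\Lambda^\circ}=1$, Markov's inequality gives $f(0)\le\exp(-\mathcal E^\circ+N^{2/3})$. By Lemma 8(c), $f(\mu)\to1$ uniformly over $\|\mu\|^2\ge2\rho'$.

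Apply Theorem 1.B with $\varepsilon=(\rho-\rho')/2$. In (7), use the first entry of the minimum when $\|\mu\|^2\le2\rho'$, and the second entry otherwise. The worst-case excess risk is then at most $\rho'+\varepsilon+o(1)\le\rho$.

By Lemma 8(b),
$$\mathcal E^\circ\ge\mathcal E(\rho)-N(\rho-\rho')-\rho(m+3k+2),$$
and $m+3k+2=o(N)$. Eventually we also have $e^{-K^2}\le e^{-N\rho}\le e^{-\mathcal E(\rho)}$. Hence (6) gives
$$\sup_{\|\mu\|\le B}|\mathrm{gen}(\mu)|\le\exp\{-\mathcal E(\rho)+N(\rho-\rho')+o(N)\}.$$
Letting $\rho'\uparrow\rho$ sufficiently slowly proves (9).

For fixed $d$, these are ridge schemes. In that case $\rho_*=0$ and $I_\rho=O(\log N)$, while $n\rho+\tau m\psi(\rho)$ is of order $N$. This proves (10). ∎

## D. Proof of Theorem 3

Work on the probability space that includes the hidden labels and the randomness of the scheme. For $z\in\mathbb C$, define
$$\ell_z=\exp\Big(z\sum_{i=1}^N\langle e,Y_iX_i\rangle-\frac{Nz^2}2\Big),\qquad F(z)=\mathbb E_0\big[(\langle\theta,v\rangle-z\langle\theta,e\rangle)\,\ell_z\big],$$
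where the sum runs over all samples. For real $r$, the variable $\ell_r$ is the likelihood ratio of the mean $re$ against zero. Hence $F(r)=\mathrm{gen}(re)$.

Condition (3) gives $\|\theta\|\le2\|v\|$, and convexity gives $\mathbb E_{re}\|v\|^2\le d+r^2$. Also $|\ell_z|=\ell_{\operatorname{Re}z}\,e^{N(\operatorname{Im}z)^2/2}$. It follows that $F$ is entire and that
$$|F(z)|\le(3d+4|z|^2)\,e^{N|z|^2/2}. \tag{16}$$

We bound $F(0)$ from below as in Brown and Low (1996). By the Cauchy–Schwarz inequality and (3),
$$(r_2-\sqrt{2\rho})^2\le(\mathbb E_{r_2e}\|\theta\|)^2\le\mathbb E_0\|\theta\|^2\;\mathbb E_0\ell_{r_2}^2\le2F(0)\,e^{Nr_2^2}. \tag{17}$$

Consider the disc $\{|z|<2r_2\}$ with the segment $[r_1,r_2]$ removed. Let $\omega\in(0,1)$ be the harmonic measure of the segment seen from $0$. It depends only on $r_1$ and $r_2$. The two-constants theorem (Ransford, 1995, Section 4.3), applied to $\log|F|$, states that
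$$|F(0)|\le\Big(\max_{[r_1,r_2]}|F|\Big)^{\omega}\Big(\max_{|z|=2r_2}|F|\Big)^{1-\omega}.$$
Substituting (16) and (17) and taking logarithms proves the theorem. ∎

## E. Proof of Proposition 4

(a) Let $r=\|\mu\|$ and $J_0=\sqrt{2/\pi}$. Since $\theta=cv$ with $c\in[0,1]$,
$$\langle\theta,v-\mu\rangle\ge\|\theta\|(\|v\|-r)\ge\|\theta\|(J_0-r)-(J_0-\|v\|)_+ .$$
The last step uses $\|\theta\|\le1$ when $\|v\|\le J_0$.

Given $u$, the variable $\langle u,v\rangle\le\|v\|$ has mean at least $J_0$ and variance at most $1/m$. Hence $\mathbb E_\mu(J_0-\|v\|)_+\le m^{-1/2}$. The risk bound gives $\mathbb E_\mu\|\theta\|\ge r-\sqrt{2\rho}$, and the claim follows.

(b) At $\mu=0$ and given $(u,s)$, the vector $v$ is an average of $m$ i.i.d. vectors with second moment $d$. Thus $\mathrm{gen}(0)=\mathbb E_0\|v\|^2\ge d/m$.

(c) Let $\bar\theta(\mu)=\mathbb E_\mu\theta$. This function is smooth, because $\|\theta\|\le2\|v\|$ allows differentiation under the integral. The score of $S_{\rm l}$ is $n(v-\mu)$, so $\mathrm{gen}(\mu)=\frac1n\operatorname{div}\bar\theta(\mu)$.

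By the divergence theorem, the average of $\operatorname{div}\bar\theta$ over the ball equals $d/B$ times the average of $\langle\bar\theta(\mu),\mu/B\rangle$ over its boundary. Since $\|\bar\theta(\mu)-\mu\|\le\sqrt{2\rho}$, this inner product is at least $B-\sqrt{2\rho}$. ∎
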